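# Learning-based Robust Optimization for Packing Problems: Sparse Procedures and Near-Minimal Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating an uncertainty set on data makes a solution feasible for a chance constraint with a dimension-free sample size, but does not control its objective value. We determine how much data near-optimality takes for packing problems. These have $d$ nonnegative variables, $l$ uncertain constraints, a fixed number of deterministic constraints, and nonnegative coefficients whose distribution is otherwise arbitrary. The goal is to be feasible at tolerance $\epsilon<1/2$ and to attain a fraction $1-\gamma$ of the optimal value at a stricter tolerance $\epsilon_0$. For fixed $l$, tolerances and confidence, and for small $\gamma$ and large $d$, the minimax sample size is

$$\min\{d,\ \gamma^{-1/\theta}\log d\},\qquad \theta=1-\Big(\frac{1-\epsilon}{1-\epsilon_0}\Big)^{1/l},$$

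up to a factor $O(\log^3(1/\gamma))$. A robust program with a sparse learned uncertainty set attains this bound, in time polynomial in $d$ when the other parameters are fixed. The main tool is an unbiased sparse rounding that increases any given nonnegative linear function with at most a prescribed probability.

## 1. Introduction

Resource allocation problems often have many more candidate activities than there are observations of the resources they consume. This paper asks how good a solution can be certified as safe in that situation, when nothing is known about the tails or the dependence of the uncertainty.

We study the chance-constrained program (CCP)

$$\text{maximize } c'x\quad\text{subject to}\quad P(Ax\le b)\ge1-\epsilon,\quad Fx\le b_0,\quad x\ge0. \tag{1}$$

Here $x\in\mathbb R^d$, and the matrix $A\in\mathbb R_+^{l\times d}$ and the vector $b>0$ are random. The matrix $F\in\mathbb R_+^{r\times d}$ and the vector $b_0>0$ are known, with $r=0$ allowed. The distribution $P$ is accessible only through $n$ i.i.d. observations.

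Hong, Huang and Lam (2017) approach CCPs through robust optimization (RO). They learn the shape of an uncertainty set and calibrate its size by an order statistic. Feasibility with confidence $1-\delta$ then takes only $\log\delta/\log(1-\epsilon)$ observations, in any dimension. They also note that a set shaped by an optimal solution would lose nothing in objective value, and they propose to reconstruct the set from an approximate solution. They do not determine how much data it takes to find a good enough shape.

Our main contribution is an answer for (1). As is customary in sampling analyses, we compare with the optimal value at a tolerance $\epsilon_0<\epsilon$. We show that the sample size needed for a relative gap $\gamma$ is $\min\{d,\gamma^{-1/\theta}\log d\}$, up to constants and logarithms of $1/\gamma$, where

$$\theta=1-\Big(\frac{1-\epsilon}{1-\epsilon_0}\Big)^{1/l}. \tag{2}$$

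This has two implications. First, any fixed accuracy is attainable from $O(\log d)$ observations, with no boundedness, moment or independence assumption. Second, when $n$ is much smaller than $d$, the best attainable gap is roughly $(\log d/n)^{\theta}$. The tolerance levels therefore set the *exponent* of the convergence rate. For one constraint and $\epsilon_0=0$, that exponent is $\epsilon$ itself.

We caution that this rate is slow at the usual tolerance levels, although no procedure has a better worst-case exponent. Nonnegativity also matters. If each observation may have one negative coefficient, then order $d$ observations are needed for any positive fraction of the optimal value.

Our results relate most closely to scenario generation (Calafiore and Campi 2005, Campi and Garatti 2008) and to its variants that allow some sampled constraints to be violated (Luedtke and Ahmed 2008, Campi and Garatti 2011). The latter give feasibility and optimality together from a sample size linear in $d$. To our knowledge, this is the best previous bound for (1) under an arbitrary distribution. Campi and Carè (2013) use sparsity to reduce the sample size for feasibility, without an a priori bound on the objective loss. Carè et al. (2014) reduce the cost of a small tolerance, and Lam and Qian (2019) optimize along a given solution path. Lauer (2023) obtains dimension-free bounds that depend on a margin and on norm bounds for the coefficients. Gao et al. (2025) bound the volume of a learned set, which does not by itself bound the objective value.

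Our analysis borrows several ideas. Sparsification by sampling is due to Maurey (see Pisier 1981), and Schapire et al. (1998) combine it with a union bound, for bounded functions. Srinivasan (1999) uses positive correlation in rounding packing programs. Stable random weights appear in the sketches of Indyk (2006) and Li (2009). Our lower bound builds on the slow diversification of stable risks (Fama 1965). The new ingredient is a sparse, nonnegative system of weights whose overshoot probability never exceeds that of a stable law. Its analysis uses the link between Lévy processes and Bernstein functions (see Rogers 1983, Kwaśnicki 2019).

Section 2 presents the procedure and its guarantees. Section 3 constructs the rounding and discusses computation. Section 4 summarizes. The lower bounds are proved in the Appendix.

## 2. Framework and Statistical Implications

Variables with $c_j\le0$ can be set to zero. After rescaling the other variables and the rows, we may assume that $c$, $b$ and $b_0$ are vectors of ones. Write $|x|=\sum_jx_j$, and let

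$$V(x)=P(Ax\not\le\mathbf 1),\qquad v(\epsilon)=\sup\{|x|:\ x\ge0,\ Fx\le\mathbf 1,\ V(x)\le\epsilon\}.$$

We assume throughout that $v(\epsilon)<\infty$. The feasible region is closed by Fatou's lemma, so the supremum is attained, also at any smaller tolerance. Let $V_n(x)$ be the fraction of the observations $A_1,\dots,A_n$ with $A_ix\not\le\mathbf 1$.

Fix $0\le\epsilon_0<\epsilon<1/2$, $\delta\in(0,1/2)$ and $\gamma\in(0,1)$. Then $0<\theta\le\epsilon$. We call an output $\hat x\ge0$ *successful* if

$$F\hat x\le\mathbf 1,\qquad V(\hat x)\le\epsilon,\qquad|\hat x|\ge(1-\gamma)\,v(\epsilon_0).$$

Two tolerance levels are needed even for $d=1$, since $v$ can jump at $\epsilon$.

### 2.1. Learning Sparse Uncertainty Sets

The procedure uses the parameters

$$\kappa=2+\frac{\log(1/\gamma)}{\theta},\qquad \Delta=\frac{\epsilon-\epsilon_0}{8\kappa},\qquad \zeta=\frac{\Delta}{\epsilon}e^{-2\theta r},$$

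$$s=4e^{\kappa}\log\frac2\zeta,\qquad S=\lfloor2s\rfloor,\qquad M=\Big\lceil\frac{2S}{\gamma\theta}\Big\rceil.$$

Here $\Delta$ is an allowance for sampling error, $S$ is a sparsity level, and $M$ is a grid size. None of them depends on $d$. Note that $e^\kappa=e^2\gamma^{-1/\theta}$.

Let $\mathcal D$ be the set of nonzero $u\in\{0,\dots,M\}^d$ with at most $S$ nonzero entries. Then

$$\log|\mathcal D|\le\min\{d\log(1+M),\ S\log(1+dM)\}. \tag{3}$$

*Step 1: Size calibration.* For $u\in\mathcal D$, let $t_u(A)=\|Au\|_\infty$. Let $\hat q_u$ be the $i^*$-th smallest of $t_u(A_1),\dots,t_u(A_n)$, where $i^*=\lceil(1-\epsilon+\Delta)n\rceil$. Set

$$\rho_u=\max\{\hat q_u,\|Fu\|_\infty\},\qquad\mathcal U_u=\{A\ge0:\ t_u(A)\le\rho_u\}.$$

If some $\rho_u$ is zero, output $0$.

*Step 2: Shape selection.* For $x\ge0$, the robust constraint "$Ax\le\mathbf 1$ for all $A\in\mathcal U_u$" is equivalent to $x\le u/\rho_u$, as one sees by testing matrices with one nonzero entry. The RO with the set $\mathcal U_u$ therefore has the solution $u/\rho_u$. Output the best of these solutions over $u\in\mathcal D$.

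The sets $\mathcal U_u$ have the form of the reconstructed sets of Hong et al. (2017). Restricting them to sparse $u$ allows us to calibrate all of them on the same data.

### 2.2. Feasibility and Optimality Guarantees

The sample size we require is

$$n\ge\frac{2\epsilon}{\Delta^2}\log\frac{2|\mathcal D|}{\delta}. \tag{4}$$

**Lemma 1.** *Under (4), with probability at least $1-\delta/2$, every $u\in\mathcal D$ has $\rho_u>0$ and $u/\rho_u$ is feasible for (1).*

*Proof of Lemma 1.* Let $q_u=\min\{q:P(t_u(A)\le q)\ge1-\epsilon\}$, so that $P(t_u(A)\ge q_u)\ge\epsilon$. If $\hat q_u<q_u$, then at most $(\epsilon-\Delta)n$ observations have $t_u(A_i)\ge q_u$. By Chernoff's bound, this has probability at most $\exp(-n\Delta^2/(2\epsilon))$.

Hence, with probability at least $1-\delta/2$, we have $\rho_u\ge q_u$ for all $u\in\mathcal D$. On this event, $\rho_u=0$ would make every multiple of $u$ feasible, contradicting $v(\epsilon)<\infty$. So $\rho_u>0$, $Fu/\rho_u\le\mathbf 1$, and $V(u/\rho_u)=P(t_u(A)>\rho_u)\le\epsilon$. ∎

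The next lemma says that sparse shapes lose little. It holds for every data set and is proved in Section 3.3.

**Lemma 2.** *Suppose $x\ge0$, $x\ne0$, $Fx\le\mathbf 1$ and $V_n(x)\le\epsilon_0+\Delta$. Then some $u\in\mathcal D$ satisfies*

$$|u|\ge(1-\gamma)\,|x|\,\rho_u. \tag{5}$$

*Moreover, one random rounding of $x$ produces such a $u$ with probability at least $\zeta$.*

**Theorem 1 (Near-optimality guarantee).** *Let $P$ be any distribution on $\mathbb R_+^{l\times d}$ with $v(\epsilon)<\infty$. Under (4), the output of the procedure is successful with probability at least $1-\delta$.*

*Proof of Theorem 1.* Let $x^*$ attain $v(\epsilon_0)$. If $x^*=0$, Lemma 1 suffices. Otherwise, Bernstein's inequality shows that $V_n(x^*)>\epsilon_0+\Delta$ has probability at most

$$\exp\Big(-\frac{n\Delta^2}{2(\epsilon_0+\Delta/3)}\Big)\le\exp\Big(-\frac{n\Delta^2}{2\epsilon}\Big)\le\frac\delta2.$$

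Outside this event and the failure event of Lemma 1, all candidates $u/\rho_u$ are feasible. By Lemma 2, one of them has value at least $(1-\gamma)|x^*|$. ∎

### 2.3. The Minimal Sample Size Requirement

By (3), condition (4) is logarithmic in $d$ and polynomial in $1/\gamma$ with exponent $1/\theta$. Neither dependence can be improved, whether or not one uses RO. In what follows, a procedure is any measurable, possibly randomized, map from the data to $\mathbb R_+^d$.

**Theorem 2 (Lower bound for all procedures).** *There are positive constants $c_1,C_1,\gamma_0$, depending only on $(\epsilon_0,\epsilon,l)$, with the following property. Suppose that*

$$\gamma\le\gamma_0,\qquad d\ge C_1\gamma^{-1/\theta},\qquad n\le\frac{c_1\,\gamma^{-1/\theta}\log(d\gamma^{1/\theta})}{\log^2(1/\gamma)},$$

*and let $F=0$. Then for every procedure there is a distribution on $\mathbb R_+^{l\times d}$, with $v(\epsilon)<\infty$, under which it succeeds with probability at most $1/8$.*

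Let $n^*(d,\gamma)$ be the smallest $n$ at which some procedure succeeds with probability at least $1-\delta$ for all $F$ and $P$ with $v(\epsilon)<\infty$.

**Theorem 3 (Minimax sample size).** *Fix $\epsilon_0,\epsilon,l,r,\delta$. There are positive constants $C,d_0,\gamma_0$ such that, for all $d\ge d_0$ and $\gamma\le\gamma_0$,*

$$\frac1{C\log^3(1/\gamma)}\ \le\ \frac{n^*(d,\gamma)}{\min\{d,\ \gamma^{-1/\theta}\log d\}}\ \le\ C\log^3(1/\gamma).$$

*Proof of Theorem 3.* Write $L=\log(1/\gamma)$ and $m=\gamma^{-1/\theta}$. Then $\Delta^{-1}=O(L)$, $S=O(m\log L)$ and $\log M=O(L)$. By (3), $\log|\mathcal D|=O(dL)$. If $d\ge m$, then $L\le\log d$, and (3) also gives $\log|\mathcal D|=O(m\log L\log d)$. If $d<m$, the minimum in the theorem is $d$. The upper bound now follows from Theorem 1.

For the lower bound, we may assume $C_1\ge e$. If $d\ge C_1m$, apply Theorem 2 and use

$$\log d=\log(d/m)+L/\theta\le(1+L/\theta)\log(d/m).$$

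If $d<C_1m$, let $\gamma'=(C_1/d)^\theta$. Then $\gamma<\gamma'$, and $\gamma'$ is small enough for Theorem 2 once $d_0$ is large. Thus $n^*(d,\gamma)\ge n^*(d,\gamma')$, which is at least a constant multiple of $d/L^2$. ∎

The logarithmic dependence on $d$ is lost without the sign restriction.

**Proposition 1 (Role of nonnegativity).** *Let $l=r=1$, $d\ge32$ and $\gamma\in(0,1)$, and allow $A$ to have at most one negative entry. If $n\le\lfloor d/32\rfloor/4$, then every procedure succeeds with probability at most $1/4$ on some instance.*

## 3. Constructing Sparse Solutions

### 3.1. An Informal Explanation

To prove Lemma 2, we must replace $x$ by a sparse $\tilde x$ that keeps most of the observed constraints satisfied. The usual choice is to draw $s$ coordinates in proportion to $x$ and give them equal weights. This fails for unbounded coefficients. If a row $w$ is constant on coordinates that carry a fraction $1/(2s)$ of $|x|$, and zero elsewhere, then a single draw among them doubles $w'x$. The probability of such a draw is about $1-e^{-1/2}$, however large $s$ is.

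Stable laws suggest a remedy. A centered stable variable with index $a\in(1,2)$ and only positive jumps is positive with probability $1-1/a$ (Zolotarev 1986). The same is true of every nontrivial nonnegative combination of independent copies. Stable noise thus increases each row with the same small probability, whatever the scale of its entries. However, the perturbed vector is neither sparse nor nonnegative. The weights below have both properties and keep the probability bound.

### 3.2. Properties of the Rounding

Fix $p\in(0,1/2)$ and $s>0$, and set $a=1/(1-p)$ and $\beta=a-1\in(0,1)$. Let $W=E/R$, where $E$ is standard exponential and $R\sim\mathrm{Beta}(1+\beta,1-\beta)$ is independent of $E$.

Given a nonzero $x\ge0$, draw independently a count $N\sim\mathrm{Poisson}(s)$, indices $j_1,j_2,\dots$ from the distribution $x/|x|$, and copies $W_1,W_2,\dots$ of $W$. Define

$$\tilde x=h\sum_{i=1}^NW_i\,e_{j_i},\qquad h=\frac{\beta|x|}{s}, \tag{6}$$

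where $e_j$ is the $j$-th unit vector. We write $\mathbb P$ for probability with respect to these draws.

**Theorem 4 (One-sided sparse rounding).** *The vector $\tilde x$ is nonnegative, has at most $N$ nonzero entries, and has mean $x$. Moreover:*

1. *For every $w\in\mathbb R_+^d$, $\ \mathbb P(w'\tilde x\le w'x)\ge1-p$.*
2. *For all fixed $A\in\mathbb R_+^{l\times d}$ and $F\in\mathbb R_+^{r\times d}$,*
$$\mathbb P(F\tilde x\le Fx)\ge(1-p)^r,\qquad\mathbb P(A\tilde x\le Ax\mid F\tilde x\le Fx)\ge(1-p)^l.$$
3. *For every $\tau>0$, $\ \mathbb P(|\tilde x|\le(1-\tau)|x|)\le\exp(-s\tau^{1/p}/4)$.*

We use two groups of standard facts. Recall that a function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a nonnegative measure. A Bernstein function is a nonnegative function with a completely monotone derivative.

**(F1)** (Schilling et al. 2012, Chapters 1, 3 and 7.) If $f(\lambda)=\int_{(0,\infty)}(\lambda+z)^{-1}\sigma(dz)<\infty$ for a nonzero measure $\sigma\ge0$, then $1/f$ is a Bernstein function. Compositions of Bernstein functions are Bernstein. The reciprocal of a positive Bernstein function is completely monotone, and so is a product of completely monotone functions.

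**(F2)** (Kyprianou 2014, Theorem 3.12 and Corollaries 3.14 and 8.9.) Let $X(t)$ be a nonzero Lévy process with mean zero and no positive jumps. Write $\mathbb Ee^{\lambda X(t)}=e^{t\psi(\lambda)}$ for $\lambda\ge0$. Then $\Phi=\psi^{-1}$ is a Bernstein function. For $q>0$, the measure $\int_0^\infty e^{-qt}\mathbb P(X(t)\in\cdot)\,dt$ has density $\Phi'(q)e^{-\Phi(q)z}$ on $z>0$. Integrating over $z$ gives

$$\int_0^\infty e^{-qt}\,\mathbb P(X(t)>0)\,dt=\frac{\Phi'(q)}{\Phi(q)}. \tag{7}$$

*Proof of Theorem 4.* We first compute the transform of $W$. For $U\sim\mathrm{Beta}(\alpha_1,\alpha_2)$ and $z_1,z_2>0$, Euler's beta integral gives

$$\mathbb E\,(z_1U+z_2(1-U))^{-\alpha_1-\alpha_2}=z_1^{-\alpha_1}z_2^{-\alpha_2}. \tag{8}$$

In particular, $\mathbb E(\lambda+R)^{-2}=\lambda^{\beta-1}(1+\lambda)^{-\beta-1}$. Integrating from $\lambda$ to $\infty$ yields

$$\beta\,\mathbb E(\lambda+R)^{-1}=1-\Big(\frac\lambda{1+\lambda}\Big)^\beta.$$

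Letting $\lambda\downarrow0$ shows that $\mathbb EW=1/\beta$, so $\mathbb E\tilde x=x$. Since $1-\mathbb Ee^{-\lambda W}=\lambda\,\mathbb E(\lambda+R)^{-1}$, we also obtain

$$\phi(\lambda):=\lambda-\beta(1-\mathbb Ee^{-\lambda W})=\lambda^a(1+\lambda)^{-\beta}.$$

*Part 1.* If $w'x=0$, then $w'\tilde x=0$. So assume $w'x>0$. In (6), replace $N$ by a Poisson process $N(t)$ of rate $s$, and call the result $\tilde x(t)$. Then $X(t)=t\,w'x-w'\tilde x(t)$ satisfies the conditions of (F2). Coordinate $j$ is drawn at rate $\beta x_j/h$, so

$$\psi(\lambda)=\sum_j\frac{x_j}h\,\phi(\lambda hw_j)=\lambda^af(\lambda),\qquad f(\lambda)=h^\beta\sum_jx_jw_j^a(1+\lambda hw_j)^{-\beta}. \tag{9}$$

By (8), $(1+z)^{-\beta}=\mathbb E(1+zU)^{-1}$ for $U\sim\mathrm{Beta}(\beta,1-\beta)$. Hence $f$ has the form required in (F1), and $g=(1/f)\circ\Phi$ is a positive Bernstein function.

The identity $\psi(\Phi(q))=q$ reads $\Phi(q)^a=q\,g(q)$. Taking logarithmic derivatives and using (7), we get

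$$\int_0^\infty e^{-qt}\,a\,\mathbb P(X(t)>0)\,dt=\frac1q+\frac{g'(q)}{g(q)}.$$

The function $1/q$ is the Laplace transform of Lebesgue measure. By (F1), $g'/g$ is the Laplace transform of a nonnegative measure. Uniqueness of Laplace transforms therefore gives $\mathbb P(X(t)>0)\ge1/a$ for almost every $t$.

Let $t\to1$ along such values. Since $X(t)\to X(1)$ in distribution and $[0,\infty)$ is closed, $\mathbb P(X(1)\ge0)\ge1/a=1-p$.

*Part 2.* By Poisson thinning, the coordinates of $\tilde x$ are independent. Each event $\{w'\tilde x\le w'x\}$ with $w\ge0$ is decreasing in them, and so is any intersection of such events. Decreasing events in independent variables are nonnegatively correlated (Harris 1960). Both bounds then follow from Part 1.

*Part 3.* Take $w=\mathbf 1$ in (9), so that $\psi(\lambda/h)=(s/\beta)\phi(\lambda)\le(s/\beta)\lambda^a$. By Markov's inequality,

$$\mathbb P(X(1)\ge\tau|x|)\le\exp\Big(\frac s\beta(\lambda^a-\lambda\tau)\Big).$$

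At $\lambda=(\tau/a)^{1/\beta}$, the exponent equals $-s(\tau/a)^{1/p}$. Finally, $a^{-1/p}=(1-p)^{1/p}\ge1/4$. ∎

### 3.3. Applying the Rounding to Data

*Proof of Lemma 2.* Apply (6) with $s$ as in Section 2.1 and $p=\theta(1-1/\kappa)$. By (2),

$$l\theta\ge1-(1-\theta)^l\ge\epsilon-\epsilon_0.$$

Since $1-\epsilon>1/2$, it follows that

$$(1-\epsilon_0)(1-p)^l=(1-\epsilon)\Big(\frac{1-p}{1-\theta}\Big)^l\ge(1-\epsilon)\Big(1+\frac{l\theta}\kappa\Big)\ge1-\epsilon+4\Delta.$$

Let $\mathcal E=\{F\tilde x\le Fx\}$. Part 2 of Theorem 4 gives $\mathbb P(\mathcal E)\ge e^{-2\theta r}$. Applying it also to each observation with $A_ix\le\mathbf 1$, we obtain

$$\mathbb E[V_n(\tilde x)\mid\mathcal E]\le1-(1-\epsilon_0-\Delta)(1-p)^l\le\epsilon-3\Delta.$$

By Markov's inequality, $\mathbb P(V_n(\tilde x)\le\epsilon-\Delta\mid\mathcal E)\ge2\Delta/\epsilon$. So $\mathcal E\cap\{V_n(\tilde x)\le\epsilon-\Delta\}$ has probability at least $2\zeta$.

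Set $\tau=\gamma e^{-\theta}$, so that $\tau^{1/p}=e^{-\kappa}$. By Part 3, the event $|\tilde x|\le(1-\tau)|x|$ has probability at most $\zeta/2$. Also, $\mathbb P(N>2s)\le e^{-s/3}\le\zeta/2$. Thus, with probability at least $\zeta$,

$$F\tilde x\le\mathbf 1,\qquad V_n(\tilde x)\le\epsilon-\Delta,\qquad|\tilde x|>(1-\tau)|x|,\qquad N\le S.$$

On this event, let $u=\lfloor M\tilde x/|\tilde x|\rfloor$, rounded coordinatewise. Then $u\in\mathcal D$ and $|u|\ge M-S\ge M(1-\gamma\theta/2)$. Since $|\tilde x|u/M\le\tilde x$ and all coefficients are nonnegative, we have $\rho_u\le M/|\tilde x|$. Therefore

$$|u|\ge(1-\gamma\theta/2)(1-\gamma e^{-\theta})\,|x|\,\rho_u\ge(1-\gamma)\,|x|\,\rho_u,$$

where the last step uses $e^{-\theta}\le1-\theta/2$. ∎

### 3.4. Tractability and Recourse

The procedure examines at most $(1+dM)^S$ shapes and computes one order statistic for each. For fixed $\epsilon_0,\epsilon,l,r,\gamma$, its running time is thus polynomial in $d$ and $n$. The enumeration can be avoided when a good solution of the sampled problem is available.

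**Corollary 1 (Repairing a sampled solution).** *Under (4), the following holds with probability at least $1-\delta/2$, simultaneously for all $x$ that satisfy the hypotheses of Lemma 2. After at most $1/\zeta$ roundings of $x$ in expectation, we obtain a solution that is feasible for (1) and has value at least $(1-\gamma)|x|$.*

*Proof of Corollary 1.* Repeat the rounding until $u\in\mathcal D$ and (5) holds. Both conditions can be checked on the data. Then apply Lemmas 1 and 2. ∎

For example, take $\epsilon_0=0$ and let $x$ solve the scenario program, which imposes all $n$ observed constraints. On the event of Lemma 1, this linear program is bounded, because $\rho_{e_j}>0$ for every $j$. Its value is almost surely at least $v(0)$. So one linear program, followed by at most $8\kappa e^{2\theta r}$ roundings on average, gives a successful solution.

The guarantee also extends to problems with recourse. Suppose that, after observing the uncertainty $\xi$, we may choose the matrix from a nonempty compact set $\mathcal A(\xi)\subset\mathbb R_+^{l\times d}$. An example is assigning each activity to one of $l$ machines after seeing the processing times. The safe decisions for a given $\xi$ need not form a convex set.

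**Corollary 2 (Recourse).** *Let the safety condition be $t_x(\xi)\le1$, where $t_x(\xi)=\min_{A\in\mathcal A(\xi)}\|Ax\|_\infty$ is measurable in $\xi$. Compute $\rho_u$ from $t_u(\xi_i)$ and output the best $u/\rho_u$. Then Theorems 1 and 3 continue to hold.*

*Proof of Corollary 2.* The map $x\mapsto t_x(\xi)$ is continuous, nondecreasing and positively homogeneous, so the proofs of Lemma 1 and Theorem 1 are unchanged. In Lemma 2, fix a matrix $A_i\in\mathcal A(\xi_i)$ with $A_ix\le\mathbf 1$ for each observation at which $x$ is safe, and argue as before. The lower bound holds because (1) is a special case. ∎

## 4. Summary

For packing CCPs, sparse reconstructed uncertainty sets give near-optimality, relative to a stricter tolerance, from a sample size logarithmic in the dimension. In the worst case, no other procedure saves more than a factor $O(\log^3(1/\gamma))$. When $d$ is below $\gamma^{-1/\theta}$, the linear sample size of scenario methods is already near-minimal.

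We have not closed the logarithmic gap, optimized the constants, or tested the procedure numerically. The sparsity level grows linearly in $r$, so our bound gives no saving in $d$ when each variable has its own upper limit. For $\epsilon_0>0$, the degree of the polynomial running time grows with the accuracy, and we do not know whether this is necessary.

## Appendix. Remaining Proofs for Section 2

### A.1. Proof of Theorem 2

In the instance below, heavy tails make every sparse solution suboptimal, while hidden rare failures make it unsafe to guess a diversified one.

Write $L=\log(1/\gamma)$ and $m=\gamma^{-1/\theta}$. All constants, including those implied by $\asymp$, depend only on $(\epsilon_0,\epsilon,l)$. We take $\gamma$ sufficiently small throughout.

*Step 1: A coefficient distribution.* Let $p=\theta+1/L$ and $a=1/(1-p)$. Then $a$ stays in a compact subset of $(1,2)$. Let $X$ be the centered stable variable with $\mathbb Ee^{-\lambda X}=e^{\lambda^a}$ for $\lambda\ge0$. It has a density, and its Lévy measure is $z^{-1-a}dz/\Gamma(-a)$ on $(0,\infty)$. Applying (7) with $\psi(\lambda)=\lambda^a$ and using self-similarity gives $\mathbb P(X\le0)=1-p$.

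For $B>0$, write $X=X^\circ+J$, where $J$ is the sum of the jumps larger than $B$. The two terms are independent. We have $\mathbb P(J=0)=e^{-\nu}$, $\mathbb EX^\circ=-\mu$ and $\operatorname{Var}X^\circ=\sigma^2$, where

$$\nu=\frac{B^{-a}}{a\,\Gamma(-a)},\qquad\mu=\frac{B^{1-a}}{(a-1)\Gamma(-a)},\qquad\sigma^2=\frac{B^{2-a}}{(2-a)\Gamma(-a)}.$$

Set $y=2(2L)^p$, and choose $B$ so that $\mu=4\gamma y$. Since $\gamma^{-1/p}=m\,e^{-1/(\theta p)}$, we have $B^a\asymp(\gamma y)^{-1/p}\asymp m/L$. Hence

$$\nu\asymp\frac Lm,\qquad\frac{\sigma^2}{\mu^2}\asymp\frac mL,\qquad k:=\Big\lfloor\frac1{2L\nu}\Big\rfloor\asymp\frac m{L^2}. \tag{10}$$

In particular, $4\le k\le d$.

Define $Y=(y+X^\circ)_+$. With $\lambda=(2L)^{1/a}\ge1$, and using $\mathbb Ee^{-\lambda J}\ge e^{-\nu}$, we get

$$\mathbb E(-y-X^\circ)_+\le\mathbb Ee^{-\lambda(y+X^\circ)}\le e^{-\lambda y+\lambda^a+\nu}=\gamma^2e^\nu\le\gamma y.$$

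Therefore

$$\mathbb EY\le(1-3\gamma)y,\qquad\operatorname{Var}Y\le\sigma^2. \tag{11}$$

Now take independent copies indexed by a nonempty set $T$ with $|T|\le k$, and weights $x_j>0$. The sum $\sum_Tx_jX_j$ is distributed as a positive multiple of $X$. Restricting to the event that all $J_j$ vanish shows that

$$e^{-k\nu}\,\mathbb P\Big(\sum_Tx_jX_j^\circ\le0\Big)\le1-p\le(1-\theta)e^{-1/L}.$$

Since $Y_j\ge y+X_j^\circ$ and $k\nu\le1/(2L)$, we conclude that

$$\mathbb P\Big(\sum_Tx_jY_j\le y\sum_Tx_j\Big)\le(1-\theta)e^{-1/(2L)}. \tag{12}$$

*Step 2: The instances.* For $G\subset\{1,\dots,d\}$, let $Q_G$ be the law of the matrix

$$A_{ij}=Y_{ij}+H\big(Z_0+Z_j1\{j\notin G\}\big),\qquad H=\frac{dy}\gamma.$$

Here the $Y_{ij}$ are copies of $Y$, $Z_0\sim\mathrm{Bernoulli}(\epsilon_0)$, and $Z_j\sim\mathrm{Bernoulli}(2/k)$ for $j\ge1$, all independent.

Let $\mathcal E_G$ be the event that $|G|^{-1}\sum_{j\in G}Y_{ij}\le(1-2\gamma)y$ for every row $i$. By (11) and Chebyshev's inequality, it fails with probability at most $16l\sigma^2/(|G|\mu^2)$. By (10), there is an integer $K\asymp m$, with $K\ge4$, such that this bound is at most $1/(8L)$ whenever $|G|\ge K$.

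For such $G$, let $P_G$ be the law of $A$ conditional on $\mathcal E_G$. Then

$$P_G\le e^{1/(4L)}Q_G. \tag{13}$$

The conditioning does not affect the variables $Z_j$. Under $P_G$, the vector that is uniform on $G$ with total $1/((1-2\gamma)y)$ is safe whenever $Z_0=0$. Hence

$$v(\epsilon_0)\ge\frac1{(1-2\gamma)y}. \tag{14}$$

*Step 3: Sparse solutions are infeasible.* Call coordinate $j$ of $x$ *large* if $x_j>1/H$. Suppose a set $T$ of at most $k$ large coordinates has $\sum_Tx_j\ge1/y$. Safety then requires $Z_0=0$, and it requires the event in (12) for every row. By independence under $Q_G$, together with (2) and (13),

$$P_G(Ax\le\mathbf 1)\le e^{1/(4L)}(1-\epsilon_0)(1-\theta)^le^{-l/(2L)}<1-\epsilon.$$

So $x$ is infeasible. Taking $|T|=1$ also shows that $v(\epsilon)\le d/y<\infty$.

*Step 4: A successful solution identifies many members of $G$.* By (14), a successful $\hat x$ has $|\hat x|\ge(1+\gamma)/y$. Its coordinates that are not large sum to at most $d/H=\gamma/y$. By Step 3, it therefore has more than $k$ large coordinates.

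Let $\hat T$ consist of the first $k$ large coordinates of the output, or set $\hat T=\{1,\dots,k\}$ if there are too few. If at least $k/2$ large coordinates lie outside $G$, the probability of safety is at most $(1-2/k)^{k/2}\le e^{-1}<1-\epsilon$. Success thus implies

$$|\hat T\cap G|>k/2. \tag{15}$$

*Step 5: The data cannot identify them.* Put each index in $G$ independently with probability $\pi=2K/d$. For $C_1$ large enough, $\pi\le2^{-16}$ and $\log(1/\pi)\ge\frac12\log(d/m)$. For $c_1$ small enough, (10) and the assumption on $n$ then give

$$n\le\frac k8\log\frac1\pi.$$

First let the data be drawn from $Q_G$. Condition on the randomness of the procedure and, in all $n$ observations, on the values of $Y_{ij}$, $Z_0$ and $Z_j1\{j\notin G\}$. This determines $\hat T$. The events $\{j\in G\}$ remain independent, and by Bayes' rule each has conditional probability at most

$$\pi(1-2/k)^{-n}\le\pi e^{4n/k}\le\sqrt\pi.$$

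A union bound over the subsets of $\hat T$ shows that (15) has probability at most $2^k\pi^{k/4}$.

By (13), $P_G^n\le e^nQ_G^n\le\pi^{-k/8}Q_G^n$ when $|G|\ge K$. Averaging over $G$, we obtain

$$\mathbb E\big[1\{|G|\ge K\}\,P_G^n(\text{success})\big]\le2^k\pi^{k/8}\le2^{-k}.$$

Chebyshev's inequality gives $\mathbb P(|G|\ge K)\ge1/2$. So some $G$ with $|G|\ge K$ has success probability at most $2^{1-k}\le1/8$. ∎

### A.2. Proof of Proposition 1

Let $K=\lfloor d/32\rfloor$, and let $G$ be a uniformly random set of $K$ indices. Take $F=\mathbf 1'$ and

$$A=\frac2{1-\gamma}\,(\mathbf 1-Ke_I)',$$

where $I$ is uniform on $G$. The vector that is uniform on $G$ with total one is always safe, so $v(\epsilon_0)=1$.

If $|\hat x|\ge1-\gamma$, then safety requires $I$ to lie in $T=\{j:\hat x_j\ge|\hat x|/(2K)\}$, which has at most $2K$ elements. Otherwise, set $T=\emptyset$. Success thus requires $|T\cap G|>K/2$.

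The data reveal at most $K/4$ members of $G$. Each other index belongs to $G$ with conditional probability at most $K/d\le1/32$. So $T$ contains at most $K/16$ unrevealed members on average, whereas success requires more than $K/4$. Markov's inequality completes the proof. ∎
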